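# Online Optimization with Predictions: Optimal Rates Beyond $1/w$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an online learner that pays a hitting cost and a movement cost in every round and sees $w$ hitting costs in advance. Lin, Goel and Wierman showed that an order of growth condition and an approximate triangle inequality suffice for a competitive ratio of $1+O(1/w)$. *How quickly can the ratio approach 1 under these two conditions?* We answer this question for every convex movement cost. For convex hitting costs the optimal ratio is $1+\Theta(\omega(1/w))$, where $\omega$ is a modulus of smoothness of the movement cost. An explicit extension of this formula covers every degree of non-convexity. One deterministic, parameter-free algorithm attains all of these rates, and no randomized algorithm improves on them. For squared Euclidean movement and convex hitting costs with growth constant $\lambda$, we find the optimal ratio exactly for every $w$. It is the root $C>1$ of $2\lambda w(C-1)(Cw-1)=1$, so the excess over 1 decays as $1/(2\lambda w^2)$.

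## 1 Introduction

In smoothed online optimization, a learner picks a point $x_t\in\mathbb R^d$ in each round and pays $f_t(x_t)+c(x_t,x_{t-1})$. The movement cost $c$ makes the quality of a decision depend on hitting costs that have not yet arrived. Applications such as data center management and control therefore rely on forecasts, which are commonly modeled by showing the learner the next $w$ hitting costs.

Lin, Goel and Wierman [1] identified two general conditions under which such predictions are useful. Each $f_t$ must be at least $\lambda$ times the cost of a round trip to its minimizer, and $c$ must satisfy the triangle inequality up to a factor $\eta$. For $w\ge2$ their algorithm, Synchronized Fixed Horizon Control (SFHC), has competitive ratio
$$1+\frac1w\max\Big(\frac\eta\lambda,\;2(\eta-1)\Big).\tag{1}$$
It is deterministic for convex costs and randomized otherwise [1, Theorems 2 and 4].

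The rate in (1) is the same for all movement costs, and for convex and non-convex hitting costs. It is also far from the exponential rates known for smooth, strongly convex costs [2, 3]. This leads to our question: *under the two conditions of [1], what is the optimal rate, and which properties of the costs determine it?*

### Contributions of this paper

The rate is determined by a modulus of smoothness $\omega$ of the movement cost and a parameter $\alpha\in[0,\infty]$ that measures the non-convexity of the hitting costs. Both are defined in Section 2. Let
$$\Gamma=\frac1w\min_{\ell\in\{1,\dots,w\}}G(\ell),\qquad G(\ell)=\ell\,\omega(1/\ell)+\alpha(\ell-1),\tag{2}$$
with $\infty\cdot0=0$. For every convex movement cost and every $w\ge2$, we prove that the optimal competitive ratio $R^*$ satisfies
$$1+k_\eta\min(1,\Gamma)\le R^*\le1+K_\eta\Gamma$$
(Theorems 1 and 2). The positive constants $k_\eta$ and $K_\eta$ depend only on $\eta$. The choice $\ell=1$ in (2) recovers the order of (1), and larger $\ell$ gives faster rates. The table lists the excess $R^*-1$ for large $w$.

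| Movement cost | Hitting costs | Bound in [1] | This paper |
|---|---|---|---|
| $\frac12\lVert\cdot\rVert_2^2$ | convex | $\frac2w\max(1,\frac1\lambda)$ | exact value, $\sim\frac1{2\lambda w^2}$ |
| $\lVert\cdot\rVert_2^p$ | convex | $O(1/w)$ | $\Theta\big((\lambda^{1/p}w)^{-\min(p,2)}\big)$ |
| $\frac12\lVert\cdot\rVert_2^2$ | $\kappa$-weakly convex | $O(1/w)$, randomized | $\Theta\big(\frac1{\lambda w^2}+\frac{\min(1,\sqrt\kappa)}{\lambda w}\big)$ |
| convex, non-differentiable | convex or not | $O(1/w)$ | $\Theta(1/w)$ |

The general upper bound comes from an algorithm that we call Midpoint Synchronized Control (MSC). SFHC periodically visits the minimizer of the hitting cost. MSC instead visits the midpoint of a plan whose two ends are free. The exact ratio in the first row (Theorem 3) needs a second algorithm, which commits each action gradually.

### Related literature

Averaging fixed-horizon plans to obtain a $1+O(1/w)$ ratio goes back to Lin, Liu, Wierman and Andrew [4]. To our knowledge, (1) is the best published rate under the conditions of [1]. The exponential rates of Li, Qu and Li [2] and Lin et al. [3] assume smooth, strongly convex hitting costs. Proposition 1 shows that convexity and quadratic growth alone give only $\Theta(1/w^2)$.

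Sharper results are known for $w=1$. Goel et al. [5] found the optimal ratio for strongly convex hitting costs and squared Euclidean movement. Zhang et al. [6] improved the $w=1$ bounds of [1] for polyhedral and quadratic growth costs. He et al. [7] recently determined the optimal ratio for convex costs with quadratic growth. Their analysis already yields the case $w=1$ of the upper bound in Theorem 3.

Several of our tools have earlier sources. Synchronization is from [1]. Solving overlapping windows and keeping their interiors is standard in temporal decomposition for optimal control [8, 9], where the analysis uses decay of sensitivity. No such decay need hold here. The function $\omega$ adapts the classical modulus of smoothness of a norm, and joining two paths across a cheap layer is De Giorgi's slicing argument. Section 5 combines the averaging of [4] with a minimax step in the style of Ky Fan's inequality and the ground-state representation of a tridiagonal matrix.

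## 2 Problem Formulation

An instance consists of a point $x_0\in\mathbb R^d$, hitting costs $f_1,\dots,f_T:\mathbb R^d\to[0,\infty)$, and a movement cost $c$. A trajectory $x$ pays
$$\mathrm{cost}(x)=\sum_{t=1}^T\big(f_t(x_t)+c(x_t,x_{t-1})\big).$$
The learner knows $f_1,\dots,f_{t+w-1}$ when choosing $x_t$, and learns $T$ once $t+w-1>T$. It is $R$-competitive if $\mathbb E\,\mathrm{cost}(ALG)\le R\cdot\mathrm{cost}(OPT)$ on every instance. We write $R^*$ for the infimum of achievable $R$ over the class of instances under discussion. Our upper bounds are deterministic, and our lower bounds allow randomization.

As in [1], we assume that the offline problems posed by an algorithm attain their minima and can be solved. We write $\Delta y_t=y_t-y_{t-1}$, and $\|\cdot\|$ is the Euclidean norm.

We take $c(x,y)=\phi(x-y)$, where $\phi:\mathbb R^d\to[0,\infty)$ is convex, $\phi(0)=0$ and $\phi\not\equiv0$. Symmetry is not required. Put $\bar\phi(b)=\phi(b)+\phi(-b)$. We assume the two conditions of [1] throughout, with $\lambda>0$ and $\eta\ge1$.

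**Condition I (order of growth).** Each $f_t$ has a global minimizer $v_t$ such that $f_t(x)\ge\lambda\bar\phi(x-v_t)$ for all $x$.

**Condition II (approximate triangle inequality).** For all $a,b$, we have $\phi(a+b)\le\eta(\phi(a)+\phi(b))$.

The next two definitions add no restriction. They classify the instances that satisfy these conditions.

**Definition 1.** Let
$$\psi_a(h)=\phi(a+h)+\phi(a-h)-2\phi(a),\qquad Z(a,b)=\phi(a)+\lambda\bar\phi(b).$$
The *modulus* $\omega(\tau)$ is the least number such that $\psi_a(\tau b)\le\omega(\tau)Z(a,b)$ for all $a,b$.

**Definition 2.** A function $f\ge0$ is *$\alpha$-almost convex* if
$$f((1-\theta)x+\theta y)\le(1+\alpha)\big((1-\theta)f(x)+\theta f(y)\big)$$
for all $x,y$ and $\theta\in[0,1]$. Every function is $\infty$-almost convex.

Note that $\psi_a$ is even, convex and nonnegative, with $\psi_a(0)=0$. The following facts are proved in Appendix A.

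**Lemma 1.** *Let $D=5\eta^2$ and $q=\log_2D$. For $\tau>0$:*

1. *$\omega(\tau)/\tau$ is positive, finite and nondecreasing, and $\omega(1)\le\max(\eta/\lambda,2(\eta-1))$.*
2. *$\omega(2\tau)\le D\omega(\tau)$. Hence $\omega(\tau')\le D(\tau'/\tau)^q\omega(\tau)$ for $\tau'\ge\tau$.*

In particular $\omega(1/w)\le\Gamma\le\omega(1)/w$, with $\Gamma=\omega(1/w)$ when $\alpha=0$. Thus $1+\Gamma$ never exceeds (1).

## 3 The limits of predictions

We begin with a lower bound that holds for each individual movement cost.

**Theorem 1.** *Fix $\phi$ satisfying Condition II, $\lambda>0$, $\alpha\in[0,\infty]$ and $w\ge1$. On $\alpha$-almost convex hitting costs satisfying Condition I, every randomized algorithm has competitive ratio at least*
$$1+\frac{\min(1,\Gamma)}{10^5\,\eta D^3}.$$

The construction confines the learner to a moving segment and finally sends it to a random endpoint. A long first phase lets the offline player reach either endpoint at almost no extra cost. The learner is told the endpoint only $w$ rounds ahead. It must then either move quickly or spend many rounds on a non-convex barrier. These two options correspond to the two terms of $G$.

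*Proof.* **Parameters.** Let $\ell$ be the least integer in $[1,w]$ with $\omega(1/\ell)\le\alpha$, or $\ell=w$ if there is none. Put $\beta=\omega(1/\ell)$ if $\ell<w$, and $\beta=0$ otherwise. Then $\beta\le\alpha$. If $\ell>1$, then $\alpha<\omega(1/(\ell-1))\le D\omega(1/\ell)$. In all cases, therefore,
$$w\Gamma\le G(\ell)\le2D\ell\,\omega(1/\ell).$$

Let $\tau=1/(3\ell)$. Choose $a,b$ with $\psi_a(\tau b)>\frac12\omega(\tau)Z$, where $Z=Z(a,b)$. Then $Z>0$ and $b\ne0$. Set $A=\ell\psi_a(\tau b)/2$. Since $\omega(\tau)\le\omega(1/\ell)\le D^2\omega(\tau)$,
$$A\ge\frac{w\Gamma Z}{8D^3},\qquad\text{and}\qquad A\le\frac{\ell\beta Z}2\ \text{ if }\ell<w.\tag{3}$$

Let $p$ be a subgradient of $u\mapsto\phi(a+ub)$ at $0$, and let $g(u)=\phi(a+ub)-\phi(a)-pu$. The function $g$ is convex and nonnegative, with $g(0)=0$ and $g(\tau)+g(-\tau)=2A/\ell$. Replacing $(b,p)$ by $(-b,-p)$ if necessary, assume $g(\tau)\ge A/\ell$.

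Put $n=144\ell$, so that $\tau=48/n$. We have the identity
$$g(\tau)+g(-\tau)-2g(0)=\sum_{|k|<48}(48-|k|)\Big[g\big(\tfrac{k+1}n\big)+g\big(\tfrac{k-1}n\big)-2g\big(\tfrac kn\big)\Big].$$
The weights sum to $48^2$. Hence for some $u_0=k/n$ with $|k|<48$, the convex function $P(s)=n\,g(u_0+s/n)$ satisfies
$$\tfrac12\big(P(1)+P(-1)\big)\le P(0)+A/16.\tag{4}$$
On $[-1,1]$ we have $0\le P\le288A$. Fix a subgradient $P'(0)$ and put $\nu=3A/8-P'(0)$. Then $|\nu|\le289A$.

**The instance.** Let $T=n+w$, and let $\sigma$ be a uniformly random sign. Define $\xi_0=x_0$, with $\Delta\xi_t=a+u_0b$ for $t\le n$ and $\Delta\xi_t=a$ afterwards. Put
$$I_0=\{x_0\},\qquad I_t=\{\xi_t+sb:|s|\le1\}\quad(0<t<T),\qquad I_T=\{\xi_T+\sigma b\}.$$
Let $s_t(x)=\langle x-\xi_t,b\rangle/\|b\|^2$. Define $h_n(s)=(|\nu|+\nu s)_+$, $h_t(s)=\beta Z(1-s^2)_+$ for $n<t<T$, and $h_t=0$ otherwise. Choose $v_t\in I_t$ with $h_t(s_t(v_t))=0$. For a constant $\Lambda$ fixed below, set
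$$\hat f_t(x)=\max\Big\{2\eta Z+\mathbf 1_{t=n}\,h_t(s_t(x))+\Lambda\,\mathrm{dist}(x,I_t),\ \ \lambda\bar\phi(x-v_t)\Big\},$$
$$f_t(x)=\hat f_t(x)+\mathbf 1_{t>n}\,h_t(s_t(x)).$$

We have $f_t\ge2\eta Z=f_t(v_t)$, so Condition I holds. The function $\hat f_t$ is convex and $\hat f_t\le f_t\le(1+\beta)\hat f_t$, so $f_t$ is $\alpha$-almost convex. For $x\in I_t$ we have $\lambda\bar\phi(x-v_t)\le\lambda\bar\phi(2b)\le2\eta Z$, and hence $f_t(x)=2\eta Z+h_t(s_t(x))$.

**Reduction to the segments.** Let $\Lambda_1$ be a Lipschitz constant for all the maps $h_t\circ s_t$. Let $\Lambda_2$ bound the subgradients of $\phi$ on the compact sets $I_t-I_{t-1}$, for both values of $\sigma$. Take $\Lambda=\Lambda_1+2\Lambda_2+1$.

Suppose we project each $x_t$ onto $I_t$, moving it by $\delta_t$. The $t$-th hitting cost falls by at least $(\Lambda-\Lambda_1)\delta_t$, and the $t$-th movement cost rises by at most $\Lambda_2(\delta_t+\delta_{t-1})$. The total cost does not increase. We may thus assume $x_t=\xi_t+s_tb$, with $|s_t|\le1$, $s_0=0$ and $s_T=\sigma$. Only $f_T$ depends on $\sigma$, so $s_n$ is independent of $\sigma$.

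The terms involving $p$ telescope. Up to a quantity that depends only on $\sigma$, the cost is therefore
$$X=\sum_{t\le n}g(u_0+\Delta s_t)+\nu s_n+Y,\qquad Y=\sum_{t>n}g(\Delta s_t)+\beta Z\sum_{n<t<T}(1-s_t^2)\ge0.$$

**The learner's cost.** We claim that $Y\ge A$ if $\sigma=1$ and $s_n\le1/3$. Let $j>n$ be the first time with $s_j\ge2/3$. Let $i\in[n,j)$ be the last time with $s_i\le1/3$, and put $k=j-i\le w$.

- If $k\le\ell$, convexity gives $Y\ge k\,g(1/(3k))\ge\ell g(\tau)\ge A$.
- If $k>\ell$, then $\ell<w$, and at least $\ell$ rounds in $(i,j)$ have $1/3<s_t<2/3$. By (3), $Y\ge\ell\beta Z/2\ge A$.

This proves the claim. On $[-1,1]$ we have $\mathbf 1_{s\le1/3}\ge(1-3s)/4$. Applying Jensen's inequality to the first $n$ moves gives
$$\mathbb E[X\mid s_n]\ge P(s_n)+\nu s_n+\tfrac A8(1-3s_n)\ge P(0)+\tfrac A8.$$

**The offline cost.** The trajectory $s_t=\sigma\min(t/n,1)$ has $X=P(\sigma)+\nu\sigma$. By (4), its expected cost is below the learner's by at least $A/16$.

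Its hitting cost is at most $2\eta ZT+578A$. Each of its first $n$ moves costs at most $\phi(a+\tau b)+\phi(a-\tau b)\le2Z+2A/\ell$, and each later move costs at most $Z$. Since $T\le145w$, its total cost is at most $580\eta wZ+866A$. Any competitive ratio $R$ thus satisfies
$$R-1\ge\frac{A/16}{580\eta wZ+866A},$$
and (3) completes the proof. ∎

## 4 How much do predictions help?

### 4.1 Midpoint Synchronized Control

A visit to $v_t$ can cost SFHC a constant fraction of one round's cost. It makes one visit every $w$ rounds, which explains (1). We keep the idea of synchronization but choose better points to visit.

Let $w\ge2$, $L=\lfloor w/2\rfloor$ and $N=\lfloor T/L\rfloor$. For $0\le k\le N$, *block* $k$ consists of the times $kL,\dots,\min((k+1)L,T)$. Consecutive blocks share an endpoint. With $f_0\equiv0$, define the cost of the step from $t-1$ to $t$ by
$$j_t(y)=\tfrac12f_{t-1}(y_{t-1})+c(y_t,y_{t-1})+\tfrac12f_t(y_t).$$
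Let $J_k(y)$ be the sum of $j_t(y)$ over the steps of block $k$, plus $\frac12f_T(y_T)$ if $k=N$. Paths on block $0$ are required to start at $x_0$. Then $\mathrm{cost}(y)=\sum_kJ_k(y)$.

**Algorithm 1 (MSC).** Set $a_0=x_0$. At each time $kL+1\le T$:

1. If $k=N$, finish along a cheapest path that starts at $a_N$.
2. Otherwise, find a path on blocks $k$ and $k+1$ that minimizes $J_k+J_{k+1}$. Both of its ends are free, except for the start when $k=0$. Let $a_{k+1}$ be its position at time $(k+1)L$. During block $k$, follow a cheapest path from $a_k$ to $a_{k+1}$.

At time $kL+1$ the window reaches time $(k+2)L$, so it either covers two full blocks or reveals $T$. Hence MSC is an online algorithm. It does not use $\lambda$, $\eta$, $\alpha$ or the points $v_t$.

### 4.2 The competitive ratio of MSC

**Theorem 2.** *Suppose that Conditions I and II hold and that the hitting costs are $\alpha$-almost convex. For $w\ge2$, MSC has competitive ratio at most $1+K_\eta\Gamma$, where $K_\eta=24\eta D^3(2q)^q$.*

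Together with Theorem 1, this determines $R^*-1$ up to a factor depending only on $\eta$ whenever $\Gamma\le1$. We have not optimized the constants.

The proof uses two lemmas. Let $W_k(a,b)$ be the infimum of $J_k$ over paths from $a$ to $b$. The first lemma shows that MSC is nearly optimal if any two paths can exchange their destinations cheaply.

**Lemma 2.** *Suppose that, for all $1\le k<N$ and all $a,a',b,b'$,*
$$W_k(a,b')+W_k(a',b)\le(1+\varepsilon)\big(W_k(a,b)+W_k(a',b')\big).\tag{5}$$
*Then $\mathrm{cost}(MSC)\le(1+4\varepsilon)\,\mathrm{cost}(OPT)$.*

*Proof.* If $N=0$, MSC is optimal, so let $N\ge1$. Write $F_k(a)$, $E_k(b)$ and $m_k$ for the infimum of $J_k$ over paths that start at $a$, paths that end at $b$, and all paths, respectively. Apply (5) both as stated and with $b,b'$ interchanged, and take infima over $a',b'$. For $1\le k<N$ this gives
$$F_k(a)+E_k(b)\le(1+\varepsilon)\big(W_k(a,b)+m_k\big),$$
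$$W_k(a,b)+m_k\le(1+\varepsilon)\big(F_k(a)+E_k(b)\big).$$

For positions $z=(z_1,\dots,z_N)$ at times $L,\dots,NL$, define
$$V(z)=E_0(z_1)+\sum_{k=1}^{N-1}W_k(z_k,z_{k+1})+F_N(z_N),\qquad S(z)=\sum_{k=1}^N\big(E_{k-1}(z_k)+F_k(z_k)\big).$$
Let $m=\sum_{k=1}^{N-1}m_k$. Summing the two inequalities over $k$ gives $S\le(1+\varepsilon)(V+m)$ and $V+m\le(1+\varepsilon)S$. The definitions also give $S\le2V$ and $m\le V$.

The points $a=(a_1,\dots,a_N)$ chosen by MSC minimize $S$ term by term, and $\mathrm{cost}(MSC)=V(a)$. Let $o$ be the corresponding positions of the offline optimum, so that $V(o)=\mathrm{cost}(OPT)$. Then
$$V(a)\le S(o)-m+\varepsilon S(o)\le V(o)+\varepsilon\big(V(o)+m\big)+2\varepsilon V(o)\le(1+4\varepsilon)V(o).\qquad∎$$

The second lemma performs the exchange over $\ell$ steps. The two paths move toward each other by opposite amounts, so only a second difference of $\phi$ is paid.

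**Lemma 3.** *Under the assumptions of Theorem 2, let $K_1=D(2q)^q$. For every integer $1\le\ell\le L$, inequality (5) holds with $\varepsilon=2\eta K_1G(\ell)/L$.*

*Proof.* Let $y,z$ be paths on block $k$, where $1\le k<N$, and put $U_t=j_t(y)+j_t(z)$. The block contains $\lfloor L/\ell\rfloor\ge L/(2\ell)$ disjoint runs of $\ell$ steps. One of them, say $t_0<t\le t_0+\ell$, satisfies
$$\sum_{t=t_0+1}^{t_0+\ell}U_t\le\frac{2\ell}L\big(J_k(y)+J_k(z)\big).\tag{6}$$

Define $\zeta(s)=1-(2s)^q$ on $[0,\frac12]$ and $\zeta(s)=-\zeta(1-s)$ on $[\frac12,1]$. Let $\zeta_t=\zeta((t-t_0)/\ell)$ for $t_0\le t\le t_0+\ell$, with $\zeta_t=1$ earlier and $\zeta_t=-1$ later. Put
$$\bar y=\frac{y+z}2,\qquad e=\frac{y-z}2,\qquad x_t^\pm=\bar y_t\pm\zeta_te_t.$$
The paths $x^\pm$ exchange the destinations of $y$ and $z$. Outside the run, their combined step cost is exactly $U_t$. Fix a step $t$ inside the run.

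**Hitting costs.** Let $H_t=f_t(y_t)+f_t(z_t)$. Almost convexity gives $f_t(x^+_t)+f_t(x^-_t)\le(1+\alpha)H_t$, and the left side equals $H_t$ when $\zeta_t=\pm1$. The same holds at time $t-1$. So the hitting part of the step rises by at most $\alpha\mathbf 1_{\ell>1}U_t$.

**Movement costs.** Put
$$\bar\zeta=\frac{\zeta_{t-1}+\zeta_t}2,\qquad\delta=\frac{\zeta_{t-1}-\zeta_t}2,\qquad\gamma=1-|\bar\zeta|>0,\qquad b=e_{t-1}+e_t,\qquad a=\Delta\bar y_t.$$
Then $\Delta x_t^\pm=a\pm(\bar\zeta\Delta e_t-\delta b)$. Since $\psi_a$ is even, convex and nonnegative, the combined movement cost rises by
$$\psi_a(\bar\zeta\Delta e_t-\delta b)-\psi_a(\Delta e_t)\le\gamma\,\psi_a(\delta b/\gamma)\le\gamma\,\omega(\delta/\gamma)\,Z(a,b).$$

Conditions I and II give $\lambda\bar\phi(y_t-z_t)\le\eta H_t$, and likewise at time $t-1$. By convexity,
$$Z(a,b)\le\tfrac12\big(\phi(\Delta y_t)+\phi(\Delta z_t)\big)+\tfrac\eta2(H_{t-1}+H_t)\le\eta U_t.$$

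We next check that $\gamma(\ell\delta/\gamma)^q\le(2q)^q$. Suppose the step corresponds to an interval $[s-1/\ell,s]\subseteq[0,\frac12]$. Then $\gamma\ge\frac12(2s)^q$ and $\ell\delta\le q(2s)^{q-1}$, which gives the bound. Steps within $[\frac12,1]$ are symmetric. For the middle step of an odd $\ell$, we have $\gamma=1$ and $\ell\delta\le q$.

It follows that $\gamma\,\omega(\delta/\gamma)\le K_1\omega(1/\ell)$. This holds by monotonicity if $\delta/\gamma\le1/\ell$, and by Lemma 1(2) otherwise.

Each step of the run therefore costs at most $\big(\eta K_1\omega(1/\ell)+\alpha\mathbf 1_{\ell>1}\big)U_t$ more than before. Apply (6) and $\ell\,\mathbf 1_{\ell>1}\le2(\ell-1)$. Taking the infimum over $y,z$ with prescribed endpoints proves (5). ∎

*Proof of Theorem 2.* We have $L\ge w/3$. For $L<\ell\le w$, Lemma 1 gives $G(L)\le D^2G(\ell)$. Hence $\min_{\ell\le L}G(\ell)\le D^2w\Gamma$. By Lemma 3, (5) holds with $\varepsilon=6\eta K_1D^2\Gamma$, and Lemma 2 finishes the proof. ∎

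*Remark.* The randomized bound of [1] also allows non-convex movement costs, and MSC retains that rate in the same generality. Lemma 2 uses no convexity. Swapping two paths in a single step $t$ adds at most $\max(\eta-1,2\eta^2/\lambda)U_t$, by the two conditions alone. Choosing the cheapest step gives (5) with $\varepsilon=\max(\eta-1,2\eta^2/\lambda)/L$.

## 5 Convex hitting costs

For convex hitting costs $\Gamma=\omega(1/w)$, so finding the optimal rate amounts to computing $\omega$.

**Corollary 1.** *Consider convex hitting costs under Conditions I and II.*

1. *If $\phi=\|\cdot\|^p$ with $p\ge1$, and $w\ge\max(2,\lambda^{-1/p})$, then $R^*=1+\Theta\big((\lambda^{1/p}w)^{-\min(p,2)}\big)$. The constants depend only on $p$.*
2. *If $\phi$ fails to be differentiable at some point, then $R^*=1+\Theta(1/w)$ for fixed $\phi$ and $\lambda$.*

The proof is in Appendix A. Part 2 covers all norms, and also $\|\cdot\|_1^2$ for $d\ge2$. For those costs the rate in (1) is optimal. For squared Euclidean movement it is not, and we can determine the ratio exactly.

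**Theorem 3.** *Let $\phi=\frac12\|\cdot\|^2$. For all $d\ge1$, $w\ge1$ and $\lambda>0$, the optimal competitive ratio on convex hitting costs satisfying Condition I is*
$$C(\lambda,w)=\frac12\left(1+\frac1w+\sqrt{\Big(1-\frac1w\Big)^2+\frac2{\lambda w^2}}\right).$$
*A deterministic algorithm attains it, and no randomized algorithm does better.*

Equivalently, $C=C(\lambda,w)$ is the root above 1 of $2\lambda w(C-1)(Cw-1)=1$. For $w\ge2$ this gives $C-1<1/(2\lambda w(w-1))$, which is smaller than the excess in (1) by a factor of at least $4(w-1)$. For $w=1$ we get $C-1=1/\sqrt{2\lambda}$, while $\Gamma=1/\lambda$. Letting $\lambda\to\infty$ shows that the restriction $w\ge2$ in Theorem 2 is necessary.

To describe the algorithm, put $\mu=2\lambda(C-1)$ and $\rho=1-1/(Cw)$. Then
$$C(1-\rho)=1/w,\qquad\mu=C(1-\rho)^2/\rho.\tag{7}$$
Let $\theta_j=(j/w)\rho^{j-w}$ for $0\le j\le w$, with $\theta_j=0$ for $j<0$ and $\theta_j=1$ for $j>w$. Since $\rho>1-1/w$, this sequence increases strictly on $\{0,\dots,w\}$.

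The algorithm works in stages, and stage $s$ processes $f_s$. After stage $s$, a share $\theta^s_t=\theta_{t-s+w-1}$ of action $x_t$ is still undecided. The stage commits the share $\pi^s_t=\theta^{s-1}_t-\theta^s_t$, which is positive exactly when $s-w<t\le s$. It does so by choosing a *plan* $y^s=(y^s_t)$, indexed by those $t\ge1$ with $\pi^s_t>0$.

For $u=(u_1,\dots,u_{s+1})$, filling the undecided shares with $u$ gives the trajectory
$$X^s_t(u)=\theta^s_tu_t+\sum_{i=1}^s\pi^i_ty^i_t\quad(1\le t\le s+1),\qquad X_0^s=u_0=x_0.$$
Each $X^s_t$ is a convex combination. Define the potential
$$\Phi_s(u)=\frac12\sum_{t=1}^{s+1}\Big(C\|\Delta u_t\|^2-\|\Delta X^s_t(u)\|^2\Big)+\frac\mu2\sum_{t=1}^s\|u_t-v_t\|^2+\sum_{i=1}^s\sum_{t=1}^s\pi^i_t\big(f_t(u_t)-f_t(y^i_t)\big),$$
where terms with $\pi^i_t=0$ are omitted. Write $\Phi_s(u;y)$ when the newest plan $y^s=y$ is treated as a variable.

**Algorithm 2 (Gradual Commitment).**

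1. Process the revealed functions in order. At stage $s$, compute the saddle point $(\hat u,y^s)$ of $\min_u\max_y\Phi_s(u;y)$.
2. At time $t\le T-w+1$, play $x_t=\sum_{i=t}^{t+w-1}\pi^i_ty^i_t$.
3. Once the window passes $T$, finish along a cheapest path.

The weights $\theta_j$ are chosen to make the following lemma true.

**Lemma 4.** *For $s\ge1$, $\Phi_s(u;y)$ is strongly convex in $u$ and strongly concave in $y$. In particular, it has a unique saddle point.*

*Proof.* The map $y\mapsto(\Delta X^s_t)_t$ is affine and injective, and each $-f_t$ is concave. This gives strong concavity in $y$.

The terms $f_t(u_t)$ are convex and have nonnegative coefficients. Working one coordinate at a time, it remains to prove that the form
$$C\sum_{t=1}^{s+1}(\Delta u_t)^2+\mu\sum_{t=1}^su_t^2-\sum_{t=1}^{s+1}(\theta^s_tu_t-\theta^s_{t-1}u_{t-1})^2,\qquad u_0=0,$$
is positive definite. Its matrix $Q$ is tridiagonal, with $Q_{t,t-1}=-(C-\theta^s_t\theta^s_{t-1})<0$.

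For $0\le t\le s+1$, put $r_t=\rho^{s+1-t}$ and $n_t=\theta^s_tr_t=(t-s+w-1)_+/w$. For $1\le t\le s$,
$$C(2r_t-r_{t-1}-r_{t+1})+\mu r_t-\theta^s_t(2n_t-n_{t-1}-n_{t+1})=0.$$
Indeed, the first two terms cancel by (7), and the second difference of $n_t$ vanishes wherever $\theta^s_t\ne0$. Also,
$$C(r_{s+1}-r_s)-(n_{s+1}-n_s)=C(1-\rho)-1/w=0.$$
These expressions are the entries of $Qr$, except that row 1 of $Qr$ lacks the negative term $-(C-\theta^s_1\theta^s_0)r_0$. Thus $(Qr)_1>0$ and $(Qr)_t=0$ for $t>1$. Substituting $u_t=r_tz_t$ gives
$$u^\top Qu=r_1(Qr)_1z_1^2+\sum_{t=2}^{s+1}(-Q_{t,t-1})\,r_tr_{t-1}(z_t-z_{t-1})^2,$$
which is positive unless $u=0$. ∎

**Lemma 5.** *For all $0\le s\le T$ and all $u$, we have $\Phi_s(u)\ge0$.*

*Proof.* We use induction, starting from $\Phi_0(u)=\frac{C-1}2\|\Delta u_1\|^2$. If the new plan copies the corresponding coordinates of $u$, then $X^s_t(u)=X^{s-1}_t(u)$ for $t\le s$. Moreover $X^s_s=u_s$ and $X^s_{s+1}=u_{s+1}$. Therefore
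$$\Phi_s(u;u)=\Phi_{s-1}(u_1,\dots,u_s)+\tfrac\mu2\|u_s-v_s\|^2+\tfrac{C-1}2\|\Delta u_{s+1}\|^2\ge0.$$
The saddle point property now gives $\Phi_s(u;y^s)\ge\Phi_s(\hat u;y^s)\ge\Phi_s(\hat u;\hat u)\ge0$. ∎

*Proof of Theorem 3.* **Upper bound.** Let $u$ be the offline optimum, extended by $u_{T+1}=u_T$. The trajectory $X^T(u)$ agrees with the algorithm through time $T-w+1$, and the algorithm then finishes optimally. Hence $\mathrm{cost}(ALG)\le\mathrm{cost}(X^T(u))$. By Jensen's inequality,
$$\begin{aligned}
\mathrm{cost}(ALG)&\le\sum_{t=1}^T\Big(\theta^T_tf_t(u_t)+\sum_{i=1}^T\pi^i_tf_t(y^i_t)\Big)+\frac12\sum_{t=1}^{T+1}\|\Delta X^T_t(u)\|^2\\
&=\sum_{t=1}^T\Big(f_t(u_t)+\frac\mu2\|u_t-v_t\|^2+\frac C2\|\Delta u_t\|^2\Big)-\Phi_T(u).
\end{aligned}$$
Condition I gives $\frac\mu2\|u_t-v_t\|^2\le(C-1)f_t(u_t)$. By Lemma 5, $\mathrm{cost}(ALG)\le C\cdot\mathrm{cost}(OPT)$.

**Lower bound.** Let $x_0=0$, let $\mathbf e$ be a unit vector, and let $\sigma$ be a uniformly random sign. For $T>w$ and $\Lambda\ge\lambda$, put $r_t=\rho^{T-t}$ and
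$$f_t(x)=\lambda\max(\|x\|^2,r_t^2)\quad(t<T),\qquad f_T(x)=\Lambda\|x-\sigma\mathbf e\|^2.$$
These functions are convex and satisfy Condition I, with $v_t=0$ for $t<T$.

The learner pays at least $\lambda\sum_{t=1}^{T-1}r_t^2$ in hitting costs before time $T$. By Cauchy–Schwarz, its last $w$ moves and $f_T$ together cost at least $\|x_{T-w}-\sigma\mathbf e\|^2/(2w+1/\Lambda)$. Since $x_{T-w}$ is independent of $\sigma$, the numerator has mean at least 1.

The trajectory $u_t=\sigma r_t\mathbf e$, $t\ge1$, has total hitting cost $\lambda\sum_{t=1}^{T-1}r_t^2$. As $T\to\infty$, this tends to $\lambda U$ and its movement cost tends to $M$, where
$$U=\frac{\rho^2}{1-\rho^2},\qquad M=\frac{(1-\rho)^2}{2(1-\rho^2)}.$$
By (7), $(C-1)\lambda U+CM=C(1-\rho)/2=1/(2w)$. Letting $T,\Lambda\to\infty$, every competitive ratio is at least
$$\frac{\lambda U+1/(2w)}{\lambda U+M}=C.\tag{8}$$
∎

These hitting costs are flat near their minimizers, as Condition I permits. The $1/w^2$ rate persists under the stricter quadratic growth condition of [6, 7], which rules out such flatness.

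**Proposition 1.** *Let $\phi=\frac12\|\cdot\|^2$ and $w\ge2$. On convex hitting costs with $f_t(x)-f_t(v_t)\ge\lambda\|x-v_t\|^2$,*
$$C(9\lambda+8\lambda^2,w)\le R^*\le C(\lambda,w).$$
*In particular, $R^*=1+\Theta(1/w^2)$ for fixed $\lambda$.*

The proof is in Appendix B.

## 6 Non-convex hitting costs

Call $f$ *$\kappa$-weakly convex* if $f+\frac\kappa2\|\cdot\|^2$ is convex. For such costs and squared Euclidean movement, [1, Theorem 3] gives the deterministic ratio $(1+\kappa/\lambda)(1+O(1/w))$. This does not tend to 1. The randomized bound (1) does, but it gains nothing from a small $\kappa$. Our results give the optimal dependence on all three parameters.

**Theorem 4.** *Let $\phi=\frac12\|\cdot\|^2$, $w\ge2$ and $\kappa\ge0$, and put*
$$\Gamma_\kappa=\frac1{\lambda w^2}+\frac{\min(1,\sqrt\kappa)}{\lambda w}.$$
*On $\kappa$-weakly convex hitting costs satisfying Condition I, MSC has competitive ratio $1+O(\Gamma_\kappa)$. Every randomized algorithm has competitive ratio $1+\Omega(\min(1,\Gamma_\kappa))$. The constants are absolute.*

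Thus a non-convex problem has the convex rate $1/w^2$ until $w$ reaches about $1/\sqrt\kappa$, and the rate $1/w$ afterwards.

*Proof.* Here $\psi_a(h)=\|h\|^2$, so $\omega(\tau)=\tau^2/\lambda$, with equality in Definition 1 at $a=0$. For $\theta\in[0,1]$,
$$\theta(1-\theta)\|x-y\|^2\le(1-\theta)\|x-v_t\|^2+\theta\|y-v_t\|^2\le\frac{(1-\theta)f_t(x)+\theta f_t(y)}\lambda.$$
Weak convexity violates Jensen's inequality by at most $\kappa/2$ times the left side. So $f_t$ is $\alpha$-almost convex with $\alpha=\kappa/(2\lambda)$, and
$$\lambda G(\ell)=\frac1\ell+\frac\kappa2(\ell-1).$$
For $1\le\ell\le w$ this is at least $\max(1/w,\min(1,\sqrt\kappa))$. The choice $\ell=\min(w,\lceil\kappa^{-1/2}\rceil)$, read as $\ell=w$ when $\kappa=0$, attains this value up to a constant factor. Hence $\Gamma=\Theta(\Gamma_\kappa)$, and Theorem 2 with $\eta=2$ gives the upper bound.

For the lower bound, run the proof of Theorem 1 with this $\alpha$ and with $a=0$, so that $Z=\lambda\|b\|^2$. The only non-convex term in $f_t$ is $\beta\lambda\|b\|^2(1-s_t(x)^2)_+$. Since $(1-s^2)_++s^2=\max(1,s^2)$, this term becomes convex after adding $\beta\lambda\|x-\xi_t\|^2$. Finally $\beta\lambda\le\kappa/2$, so the constructed costs are $\kappa$-weakly convex. ∎

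## 7 Concluding Remarks

Under the conditions of [1], the value of predictions is governed by the smoothness of the movement cost and the non-convexity of the hitting costs. MSC attains the optimal rate without knowing either quantity. For squared Euclidean movement and convex hitting costs, Gradual Commitment attains the optimal ratio itself.

Several questions remain. Theorems 1 and 2 match only when $\Gamma=O(1)$. For shorter windows the ratio can be far below $\Gamma$, and in Theorem 3 it is of order $\sqrt\Gamma$. The constant $K_\eta$ is large, so (1) remains the better numerical guarantee when the movement cost is a norm. Finally, we have assumed exact predictions and exact solutions of non-convex subproblems. It would be useful to know how much error the faster rates tolerate.

## A Proofs of Lemma 1 and Corollary 1

*Proof of Lemma 1.* Since $\psi_a$ is convex and vanishes at $0$, the ratio $\psi_a(\tau b)/\tau$ is nondecreasing in $\tau$. The same then holds for $\omega(\tau)/\tau$. Condition II gives
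$$\psi_a(b)\le2(\eta-1)\phi(a)+\eta\bar\phi(b),$$
which is the upper bound on $\omega(1)$. Taking $a=0$ gives $\omega(1)\ge1/\lambda$.

For part 2, put $h=\tau b$ and $Z=Z(a,b)$. If $\omega(\tau)\le1$, then
$$\psi_a(2h)=\psi_{a+h}(h)+2\psi_a(h)+\psi_{a-h}(h)\le\omega(\tau)\big(4Z+\psi_a(h)\big)\le5\omega(\tau)Z.$$
If $\omega(\tau)>1$, use Condition II and $\bar\phi(h)=\psi_0(h)\le\omega(\tau)\lambda\bar\phi(b)$ to get
$$\psi_a(2h)\le2\eta\phi(a)+2\eta^2\bar\phi(h)\le2\eta^2\omega(\tau)Z.$$
In both cases $\omega(2\tau)\le D\omega(\tau)$. Iterating $\lceil\log_2(\tau'/\tau)\rceil$ times gives the second statement of part 2. Together with the bounds on $\omega(1)$, this shows that $\omega$ is positive and finite. ∎

*Proof of Corollary 1.* For $\phi=\|\cdot\|^p$, Condition II holds with $\eta=2^{p-1}$. Put $\epsilon=\tau\lambda^{-1/p}$.

If $p\le2$, concavity and the parallelogram law give
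$$\|a+h\|^p+\|a-h\|^p\le2(\|a\|^2+\|h\|^2)^{p/2}\le2\|a\|^p+2\|h\|^p,$$
with equality at $a=0$. Thus $\omega(\tau)=\epsilon^p$.

If $p>2$ and $\epsilon\le1$, put $b'=\lambda^{1/p}b$, so that $Z=\|a\|^p+2\|b'\|^p$. Taylor's theorem gives
$$\psi_a(\epsilon b')\le p(p-1)\epsilon^2\|b'\|^2(\|a\|+\|b'\|)^{p-2}=O_p(\epsilon^2)Z.$$
When $a=b'$ is a unit vector, $Z=3$ and $\psi_a(\epsilon b')=(1+\epsilon)^p+(1-\epsilon)^p-2\ge2\epsilon^2$. Hence $\omega(\tau)=\Theta_p(\epsilon^2)$.

Finally, suppose $\phi$ is not differentiable at $a$. Its one-sided derivatives along some direction $b$ then differ by some $\delta>0$. Convexity gives $\psi_a(\tau b)\ge\delta\tau$, and so $\omega(\tau)=\Theta(\tau)$ on $(0,1]$.

Both parts now follow from Theorems 1 and 2 with $\tau=1/w$. ∎

## B Proof of Proposition 1

The growth assumption implies Condition I, so Theorem 3 gives the upper bound. For the lower bound it suffices to take $d=1$. In higher dimension, add $\lambda$ times the squared norm of the remaining coordinates to each $f_t$. The idea is to imitate flat hitting costs by alternating linear ones.

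Let $\lambda'=9\lambda+8\lambda^2$. Define $\rho,r_t,U,M$ as in the lower bound of Theorem 3, with $\lambda'$ in place of $\lambda$. Since $w\ge2$, we have $\rho\ge\frac12$. Put
$$\xi_t=2\lambda(-1)^tr_t\quad(0\le t<T),\qquad\xi_T=\xi_{T-1},\qquad x_0=\xi_0.$$
For $1\le t<T$, let $g_t=\xi_{t+1}-2\xi_t+\xi_{t-1}$. Then $|g_t|=2\lambda r_t(2+\rho+1/\rho)$ for $t<T-1$, and $|g_{T-1}|=2\lambda r_{T-1}(1+\rho)$. In either case $2\lambda r_t\le|g_t|\le9\lambda r_t$.

Let $v_t=\xi_t-r_t\,\mathrm{sign}(g_t)$. With a random sign $\sigma$ and $\Lambda\ge\lambda$, define
$$f_t(x)=\max\big(|g_t|\,|x-v_t|,\ \lambda(x-v_t)^2\big)\quad(t<T),\qquad f_T(x)=\Lambda(x-\xi_T-\sigma)^2.$$
These functions are convex, have minimum zero, and satisfy the growth assumption. For $t<T$,
$$f_t(\xi_t+e)\ge g_te+|g_t|r_t,$$
with equality when $|e|\le r_t$.

Write a trajectory as $\xi+e$, with $e_0=0$. Since $\Delta\xi_T=0$, summation by parts gives $\sum_{t=1}^T\Delta\xi_t\,\Delta e_t=-\sum_{t=1}^{T-1}g_te_t$. The linear terms cancel, and so
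$$\mathrm{cost}(\xi+e)\ge B+\frac12\sum_{t=1}^T(\Delta e_t)^2+\Lambda(e_T-\sigma)^2,\qquad B=\sum_{t=1}^{T-1}\Big(|g_t|r_t+\tfrac12(\Delta\xi_t)^2\Big).$$
Equality holds for the trajectory $e_t=\sigma r_t$, $t\ge1$. Since $|\Delta\xi_t|\le4\lambda r_t$, we have $B\le\lambda'U$.

As in Theorem 3, the learner's expected cost is at least $B+1/(2w+1/\Lambda)$. The offline cost is at most $B+M+o(1)$ as $T\to\infty$. Because $M<1/(2w)$, the ratio $(B+1/(2w))/(B+M)$ decreases in $B$. Letting $T,\Lambda\to\infty$ and applying (8) with $\lambda'$ gives $R^*\ge C(\lambda',w)$. ∎
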